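# Finite solvability and the query complexity of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Balaj, Castellani and Giuli proved the existence of equilibria under the finite solvability property, a weakening of the finite intersection property. We study what this weakening costs when an $\varepsilon$-solution has to be found. We consider normalized Lipschitz bifunctions on compact convex subsets of $\mathbb R^n$ that are convex in the second variable and nonnegative on the diagonal. Under the finite intersection property, $O(n^2\log(2/\varepsilon))$ queries suffice. Under finite solvability and all the other assumptions of the existence theorem, we prove two lower bounds for randomized algorithms. Bifunctions affine in the second variable require $2^{\Omega(n)}$ queries in even dimension $n$, already at a small constant accuracy. Bifunctions vanishing on the diagonal require a positive power of $1/\varepsilon$ queries, already in the plane. Bifunctions with both features are single-valued variational inequalities, and for these we show that finite solvability alone permits a solution with $O(n^4\log^2(2/\varepsilon))$ evaluations of the operator, even if no Minty solution exists.

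**Keywords** Equilibrium problem · Finite solvability property · Variational inequality · Minty condition · Query complexity

## 1 Introduction

Existence results for equilibrium problems come mostly from two sources. Some, starting with the inequality of Fan (1972), rest on a fixed point theorem, and Brouwer fixed points are expensive to find (Hirsch et al. 1989; Rubinstein 2016). Others use generalized monotonicity to solve the dual, or Minty, problem. The condition behind the second group is the finite intersection property of Cotrina and Svensson (2021).

The second group has an algorithmic counterpart. Anagnostides et al. (2025) solve Lipschitz variational inequalities that have a Minty solution in time polynomial in the dimension and in $\log(1/\varepsilon)$. They also treat a weak Minty condition, which still involves one reference point for the whole feasible set. Without a Minty solution, a polynomial algorithm is known for affine operators on Euclidean balls (Anagnostides et al. 2026).

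Balaj et al. (2023) replaced the finite intersection property by the weaker *finite solvability property*, in which the reference point may vary. They obtained existence theorems by a fixed point argument, and left the use of the property for variational inequalities as an open topic. We ask whether their criterion can be improved from a guarantee of existence to a guarantee of efficient computation.

For normalized Lipschitz bifunctions $f$ on compact convex subsets of $\mathbb R^n$, we obtain the following bounds on the number of queries needed to find an $\varepsilon$-solution, for small $\varepsilon$.

| Property | $f(x,\cdot)$ | Diagonal | Queries |
|---|---|---|---|
| finite intersection | convex | $f(x,x)\ge0$ | $O(n^2\log(2/\varepsilon))$ (Proposition 3) |
| finite solvability | affine | $0\le f(x,x)\le C\varepsilon^2$ | $2^{\Omega(n)}$, $n$ even (Theorem 4) |
| finite solvability | convex | $f(x,x)=0$ | $\Omega(\varepsilon^{-1/80})$, $n=2$ (Theorem 5) |
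| finite solvability | affine | $f(x,x)=0$ | $O(n^4\log^2(2/\varepsilon))$ (Theorem 9) |

In the last line the operator $x\mapsto\nabla_yf(x,y)$ is assumed to be Lipschitz. The first line is a routine adaptation of the argument of Anagnostides et al. (2025), included for comparison. To the best of our knowledge, the other three are new. The last line extends polynomial query complexity from the Minty condition to a strictly larger class of variational inequalities. The two lower bounds show that this extension fails if either defining feature of a variational inequality is relaxed as indicated.

Section 2 describes the model and two tools. Section 3 contains the lower bounds, and Section 4 treats variational inequalities.

## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $f:X\times\mathbb R^n\to\mathbb R$. The equilibrium problem is

$$\text{find } x\in X \text{ such that } f(x,y)\ge0,\ \forall y\in X. \tag{EP}$$

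For $0<\varepsilon\le1$, a point $x\in X$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in X$. Norms are Euclidean, $B(x,\rho)$ is a closed ball, and $\Pi_K$ is the projection onto $K$. In even dimension, $J$ is a fixed orthogonal matrix with $J^\top=-J$.

We call the problem *admissible* if

- (i) $X$ has diameter at most $1$;
- (ii) $f(x,\cdot)$ is convex and $1$-Lipschitz, and $f(\cdot,y)$ is $2$-Lipschitz, for all $x,y\in X$;
- (iii) $f(x,x)\ge0$ for all $x\in X$.

The constants only fix the scale. An algorithm knows $X$ and $\varepsilon$, and a *query* at $x\in X$ returns the whole function $f(x,\cdot)$. Our lower bounds therefore cover methods that use values, subgradients in $y$, best responses or proximal steps. A randomized algorithm must succeed with probability at least $2/3$ on each instance.

The first lemma is quoted after translating and rescaling the cube, because the original uses the normalized Euclidean norm.

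**Lemma 1** (Rubinstein 2016, Section 4.2) *Let $Q=[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$. There is an absolute constant $\alpha\in(0,1/4]$ such that every randomized algorithm which, given a $(1/\alpha)$-Lipschitz map $\varphi:Q\to Q$, finds $z\in Q$ with $\|\varphi(z)-z\|\le\alpha$, needs $2^{\Omega(n)}$ evaluations of $\varphi$.*

The second lemma is a form of the ellipsoid method (see Grötschel et al. 1993).

**Lemma 2** *Let $K\subseteq\mathbb R^n$ be a known compact convex set of diameter at most $1$, let $y^*\in K$ be unknown, and let $0<\eta\le1$. Consider a procedure that, on input $c\in K$, either stops or returns $v$ with*

$$\|v\|\le1,\qquad\langle v,y^*-c\rangle\ge\eta.$$

*Then the inputs can be chosen so that the procedure stops within $O(n^2\log(2/\eta))$ calls.*

**Proof** We maintain an ellipsoid containing $B(y^*,\eta/2)$, starting from a ball of radius $2$ centered in $K$. Let $z$ be the current center and $c=\Pi_K(z)$. If $\|c-z\|>\eta/2$, put $v=(c-z)/\|c-z\|$. Otherwise call the procedure at $c$ and, unless it stops, take its output $v$.

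In both cases $\langle v,y^*-z\rangle\ge\eta/2$, so the half-space $\{y:\langle v,y-z\rangle\ge0\}$ contains $B(y^*,\eta/2)$. Replace the ellipsoid by the smallest one containing its part in this half-space. The volume is multiplied by at most $e^{-1/(2n+2)}$, which can happen at most $n(2n+2)\ln(4/\eta)$ times. □

## 3 Equilibrium problems

**Definition 1** The bifunction $f$ has

- the *finite intersection property* (Cotrina and Svensson 2021) if each finite $A\subseteq X$ admits $y\in X$ with $f(a,y)\le0$ for all $a\in A$;
- the *finite solvability property* (Balaj et al. 2023) if this holds for those finite $A$ that are contained in $\{a\in X:f(x,a)<0\}$ for some $x\in X$.

Recall that $-f$ is pseudomonotone when, for $x,y\in X$, the inequality $f(x,y)<0$ implies $f(y,x)>0$. The criterion of Balaj et al. (2023, Theorem 5) gives a solution of (EP) if the sets $\{x\in X:f(x,y)\ge0\}$ are closed, the sets $\{y\in X:f(x,y)\le0\}$ are closed and convex, and

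$$-f \text{ is pseudomonotone and } f \text{ has the finite solvability property.} \tag{1}$$

For admissible problems the conditions on the level sets are automatic. Hence an admissible problem satisfying (1) meets every assumption of that criterion.

We first record what the finite intersection property gives. The idea of cutting at a displaced point is taken from Anagnostides et al. (2025).

**Proposition 3** *For an admissible problem with the finite intersection property, an $\varepsilon$-solution can be found deterministically with $O(n^2\log(2/\varepsilon))$ queries.*

**Proof** By compactness there is $y^*\in X$ with $f(a,y^*)\le0$ for all $a\in X$. Given $c\in X$, stop if it is an $\varepsilon$-solution. Otherwise choose $z\in X$ with $f(c,z)<-\varepsilon$ and put $a=c+\frac\varepsilon4(z-c)$. Then $f(a,z)<-\varepsilon/2$.

A subgradient $v$ of $f(a,\cdot)$ at $a$ satisfies $\|v\|\le1$ and $\langle v,y-a\rangle\le f(a,y)$ for all $y$. Since $a-c=\lambda(z-a)$ with $\lambda\ge\varepsilon/4$,

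$$\langle v,y^*-c\rangle=\langle v,y^*-a\rangle+\lambda\langle v,z-a\rangle\le-\varepsilon^2/8.$$

Return $-v$ and apply Lemma 2. □

Under finite solvability the situation is different: every Lipschitz Brouwer problem can be embedded in a problem satisfying (1).

**Theorem 4** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $n$ be even, $X=B(0,1/2)$ and $0<\varepsilon\le\varepsilon_0$. Consider the admissible problems that satisfy (1) and have the form*

$$f(x,y)=r(x)+\langle F(x),y-x\rangle, \tag{2}$$

*where $F$ is $1$-Lipschitz, $\|F\|\le1$ and $0\le r\le C\varepsilon^2$. Every randomized algorithm that finds $\varepsilon$-solutions of these problems needs $2^{\Omega(n)}$ queries.*

**Proof** Let $\varphi$ be as in Lemma 1, and note that $Q\subseteq B(0,1/2)$. With $\chi(z)=\max\{\|z\|-1,0\}$, define

$$G(z)=\begin{cases}(1-\chi(z))\big(\varphi(\Pi_Qz)-z\big)+\chi(z)Jz&\text{if }\|z\|\le2,\\ 2Jz/\|z\|&\text{if }\|z\|>2.\end{cases}$$

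On $B(0,2)$ this map is bounded by $3$ and is $L$-Lipschitz, with $L=6+1/\alpha$. The same holds on $\mathbb R^n$, because $G=G\circ\Pi_{B(0,2)}$. For $1\le\|z\|\le2$, the orthogonality of $z$ and $Jz$ gives

$$\|G(z)\|\ge\sqrt{(1-\chi)^2+\chi^2}-\frac{1-\chi}2\ge\frac1{2\sqrt2}>\alpha.$$

Thus $\|G(z)\|\le\alpha$ forces $\|z\|<1$. As $\Pi_Q$ is nonexpansive,

$$\|G(z)\|\le\alpha\quad\Rightarrow\quad\|\varphi(\Pi_Qz)-\Pi_Qz\|\le\alpha. \tag{3}$$

Put $\varepsilon_0=\alpha/(32L)$ and $\tau=4L\varepsilon/\alpha\le1/8$, and define

$$F(x)=\frac\tau L\,G(x/\tau),\qquad f(x,y)=2\tau\|F(x)\|+\langle F(x),y\rangle.$$

The map $F$ is $1$-Lipschitz and $\|F\|\le3\tau/L\le1$. Formula (2) holds with $r(x)=2\tau\|F(x)\|+\langle F(x),x\rangle$. Since $\langle F(x),x\rangle=0$ for $\|x\|\ge2\tau$,

$$0\le r(x)\le4\tau\|F(x)\|\le\frac{192L}{\alpha^2}\,\varepsilon^2.$$

Also, $f(\cdot,y)$ is $(2\tau+\frac12)$-Lipschitz for $y\in X$. So the problem is admissible.

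To verify (1), let $x,a\in X$ with $f(x,a)<0$. Then $F(x)\ne0$, and $u=F(x)/\|F(x)\|$ satisfies $\langle u,a\rangle<-2\tau$. In particular $\|a\|>2\tau$, whence

$$f(a,y)=\frac{2\tau}L\left(2\tau+\frac{\langle Ja,y\rangle}{\|a\|}\right). \tag{4}$$

The point $y=Ju/2\in X$ depends only on $x$. As $2\|a\|\le1$, it satisfies

$$\frac{\langle Ja,y\rangle}{\|a\|}=\frac{\langle a,u\rangle}{2\|a\|}<-2\tau.$$

Hence $f(a,y)<0$, which proves finite solvability.

Moreover $f(a,x)>0$. For $\|x\|<2\tau$ this is clear from (4). For $\|x\|\ge2\tau$ we have $u=Jx/\|x\|$, so $\langle Ja,x\rangle=-\|x\|\langle a,u\rangle>0$, and (4) applies again. Thus $-f$ is pseudomonotone.

Finally,

$$\min_{y\in X}f(x,y)=-(\tfrac12-2\tau)\|F(x)\|\le-\tfrac14\|F(x)\|.$$

An $\varepsilon$-solution $x$ therefore has $\|G(x/\tau)\|\le4L\varepsilon/\tau=\alpha$, and (3) yields an approximate fixed point of $\varphi$. Each query to $f$ is answered with at most one evaluation of $\varphi$, so Lemma 1 concludes the proof. □

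This construction uses the freedom to take $f(x,x)>0$. The next one works under the usual condition $f(x,x)=0$. It moves the solution of a quadratic problem along a hidden thin tube. Hiding a solution at the end of a tube is an idea of Hirsch et al. (1989). Here the move is made by a diffeomorphism, so that (1) is preserved exactly.

**Theorem 5** *There are absolute constants $\varepsilon_1,c_0>0$ with the following property. Let $X=B(0,1/2)\subseteq\mathbb R^2$ and $0<\varepsilon\le\varepsilon_1$. Consider the admissible problems that satisfy (1) and have $f(x,x)=0$ for all $x\in X$. Every randomized algorithm that finds $\varepsilon$-solutions of these problems needs at least $c_0\varepsilon^{-1/80}$ queries.*

**Proof** We work on $D=B(0,3)$ and rescale in Step 3.

*Step 1: a random diffeomorphism.* Let $N\ge3$ be an integer and $w=1/(20N)$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Fix a smooth $s:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put

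$$\gamma(t)=\sum_{k=1}^N(\xi_k-\xi_{k-1})\,s(Nt-k+1).$$

For $t\in[\frac{k-1}N,\frac kN]$, the value $\gamma(t)$ is a convex combination of $\xi_{k-1}$ and $\xi_k$ whose weights depend only on $t$. It equals $0$ for $t\le0$ and $\xi_N$ for $t\ge1$.

Fix a smooth $\omega:\mathbb R^2\to[0,1]$ supported in $R=[-1,2]\times[-1,1]$ and equal to $1$ on $[0,1]\times\{0\}$. Let $P$ be the time-one map of the vector field $(-\omega,0)$, and define

$$S(t,v)=(t,\gamma(t)+wv),\qquad\Psi=S\circ P\circ S^{-1}.$$

The diffeomorphism $\Psi$ has the following properties.

- (a) It is the identity outside $S(R)\subseteq D\cap\{(t,v):|v-\gamma(t)|\le w\}$. In particular it maps $D$ and $B(0,4)$ onto themselves.
- (b) It sends $x^*=(1,\xi_N)$ to $0$, because $P(1,0)=(0,0)$.
- (c) The value $\Psi(t,v)$ is determined by $\gamma|_{(-\infty,t]}$, because $P$ does not increase the first coordinate.

The first and second derivatives of $S$ are $O(N)$ and $O(N^2)$. Those of $S^{-1}$ are $O(N^2)$ and $O(N^3)$. By the chain rule, the norms of $\Psi'$, $(\Psi^{-1})'$ and $\Psi''$ are at most $\Lambda=C_1N^6$, for an absolute constant $C_1\ge1$. Put

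$$\rho=\frac1{2\Lambda^4},\qquad\theta=\frac\rho{6\Lambda},\qquad M=24\Lambda.$$

We take $C_1$ large enough that $\rho(1+\sup|\gamma'|)\le w$ for all $N$ and all $\xi$.

*Step 2: a bifunction satisfying (1).* Define

$$q(z,u)=\|z\|^2+\|u\|^2-2\langle(I+\theta J)z,u\rangle=\|u-(I+\theta J)z\|^2-\theta^2\|z\|^2.$$

The matrix $T=(I-\theta J)^{-1}(I+\theta J)$ is a rotation, and direct substitution gives

$$q(z,z)=0,\qquad q(z,u)+q(u,z)=2\|u-z\|^2,\qquad q(u,Tz)=q(z,u).$$

Let $h(x,y)=q(\Psi x,\Psi y)$. By the first two identities, $h$ vanishes on the diagonal and $-h$ is pseudomonotone. By the third,

$$h(a,\Psi^{-1}T\Psi x)=h(x,a).$$

Since $\Psi^{-1}T\Psi$ maps $D$ into $D$, the bifunction $h$ has the finite solvability property on $D$.

*Step 3: convexity.* Fix $x\in D$. If $h(x,y)\le0$, then $\|\Psi y-\Psi x\|\le2\theta\|\Psi x\|\le6\theta$. Consequently,

$$h(x,y)\le0\quad\Rightarrow\quad\|y-x\|\le\rho. \tag{5}$$

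At $y\in B(x,\rho)$, the second derivative of $h(x,\cdot)$ in a unit direction $e$ is

$$2\|\Psi'(y)e\|^2+2\big\langle\Psi y-(I+\theta J)\Psi x,\Psi''(y)[e,e]\big\rangle\ge2\Lambda^{-2}-2\Lambda(\Lambda\rho+3\theta)>0.$$

So $h(x,\cdot)$ is convex on $B(x,\rho)$. On $B(0,4)\times B(0,4)$, the function $h$ is $M$-Lipschitz in each variable. Define

$$\tilde f(x,y)=\min_{\|d\|\le\rho}\big\{h(x,x+d)+M\|y-x-d\|\big\}.$$

This function is convex and $M$-Lipschitz in $y\in\mathbb R^2$, and $3M$-Lipschitz in $x\in D$. On $D\times D$ we have $\tilde f\ge h$, with equality when $\|y-x\|\le\rho$.

By (5), $\tilde f$ and $h$ have the same sign on $D\times D$ and agree wherever they are nonpositive. Thus $f(x,y)=\tilde f(6x,6y)/(18M)$ is admissible on $X$, satisfies (1) and vanishes on the diagonal. We continue to use the coordinates of $D$.

*Step 4: approximate solutions.* Let $x\in D$ and $z=\Psi x$. Let $u\in D$ be the vector of norm $\|z\|$ in the direction of $(I+\theta J)z$. Then

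$$\tilde f(x,\Psi^{-1}u)=q(z,u)=2\|z\|^2\big(1-\sqrt{1+\theta^2}\big)\le-\frac{\theta^2\|z\|^2}2\le-\frac{\theta^2\|x-x^*\|^2}{2\Lambda^2}.$$

Hence every $\varepsilon$-solution of $f$ corresponds to a point of $B(x^*,w)$, provided that

$$\varepsilon\le\frac{\theta^2w^2}{36M\Lambda^2}=c_1N^{-80},$$

where $c_1>0$ is absolute. We choose $N=\lfloor(c_1/\varepsilon)^{1/80}\rfloor$, which is at least $3$ when $\varepsilon_1$ is small.

*Step 5: the information in a query.* By averaging over the random choices of the algorithm, it suffices to show that a deterministic algorithm making $m\le(N-1)/2$ queries succeeds with probability less than $2/3$ over $\xi$. Note that $\tilde f(x,\cdot)$ is determined by $\Psi|_{B(x,\rho)}$.

Consider an auxiliary run. Its $i$-th query $x_i=(t_i,v_i)$ is answered correctly if $t_i\le(2i-1)/N$, and as if $\Psi$ were the identity otherwise. We extend the algorithm arbitrarily to inconsistent answers. By (c), the inequality $\rho\le1/N$ and induction, the first $i$ answers depend only on $\xi_1,\dots,\xi_{2i}$. So $x_i$ depends only on $\xi_1,\dots,\xi_{2i-2}$.

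Condition on these variables and suppose that $t_i>(2i-1)/N$. Then $\gamma(t_i)$ is a convex combination of at most two of the remaining variables, one of which has weight at least $1/2$. Therefore $|v_i-\gamma(t_i)|\le2w$ has probability at most $8w$. Outside this event $B(x_i,\rho)$ misses $S(R)$, and by (a) the answer given is correct.

It follows that the true and auxiliary runs differ with probability at most $8mw$. The output of the auxiliary run is independent of $\xi_N$, so it lies in $B(x^*,w)$ with probability at most $2w$. The true run thus succeeds with probability at most

$$8mw+2w<4Nw=\tfrac15.$$

More than $(N-1)/2$ queries are therefore necessary. □

**Remark 1** The problems in Theorems 4 and 5 also satisfy the assumptions of Fan (1972). The lower bounds therefore hold even with the convexity that the criterion of Balaj et al. (2023) was designed to avoid.

## 4 Variational inequalities

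Throughout this section $X$ has diameter at most $1$, and $F:X\to\mathbb R^n$ is $1$-Lipschitz with $\|F\|\le1$. Fix $0<\varepsilon\le1$ and put

$$\beta=\frac{\varepsilon^3}{96},\qquad\mu=\frac{\beta^2}2,\qquad\nu=\frac{\mu\varepsilon}4,\qquad\delta=10^{-12}\varepsilon^{16}.$$

Since $4096\cdot96^4<10^{12}$, we have

$$64\delta\le\nu^2\varepsilon^2,\qquad\text{and hence}\qquad\delta<\mu,\quad\frac{2\delta}\varepsilon\le\frac\nu2. \tag{6}$$

We assume that the bifunction (2) has the finite solvability property for some $r:X\to[0,\delta]$. The case $r=0$ is the variational inequality. Pseudomonotonicity of $-f$ is not assumed.

It is convenient to write

$$g(x,y)=\langle F(x),x-y\rangle.$$

On $X\times X$ this function is affine in $y$, $2$-Lipschitz in $x$, and satisfies $|g|\le1$. We call $x$ *acceptable* if $g(x,y)\le\varepsilon$ for all $y\in X$. One evaluation of $F$ and one linear maximization either show that $x$ is acceptable or give $z\in X$ with $g(x,z)>\varepsilon$.

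By finite solvability and compactness, for each $x\in X$ there is $y(x)\in X$ such that $f(a,y(x))\le0$ whenever $a\in X$ and $f(x,a)<0$. Since $f=r-g$,

$$a\in X,\ g(x,a)>\delta\quad\Rightarrow\quad g(a,y(x))\ge0. \tag{7}$$

The points $y(x)$ are unknown to the algorithm.

We will run the ellipsoid method on $y(x_0)$ for a fixed $x_0$. The difficulty is that only points $a$ in the half-space $g(x_0,a)\ge0$ are known to give valid cuts, and the displaced point of Proposition 3 may leave this half-space. We obtain a valid cut from a second ellipsoid method, run on $y(b)$ for a suitable $b$. Three lemmas prepare this.

**Lemma 6** *Suppose that $x\in X$ is not acceptable. If $t\ge0$, $a\in X$ and $g(x,a)\ge-t$, then $g(a,y(x))\ge-2(t+\delta)/\varepsilon$.*

**Proof** Put $\lambda=(t+\delta)/\varepsilon$. If $\lambda\ge1/2$, the claim follows from $|g|\le1$. Otherwise choose $z\in X$ with $g(x,z)>\varepsilon$ and let $a'=(1-\lambda)a+\lambda z$. Then $g(x,a')>-t+\lambda\varepsilon=\delta$, so $g(a',y(x))\ge0$ by (7). Since $\|a-a'\|\le\lambda$, we get $g(a,y(x))\ge-2\lambda$. □

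**Lemma 7** *Suppose that $b\in X$ is not acceptable. Let $t\ge\delta$ and $0<\kappa\le1$ satisfy $32t\le\kappa^2\varepsilon$. Let $K\subseteq\{z\in X:g(b,z)\ge-t\}$ be a known compact convex set containing $y(b)$. Consider a procedure that, on input $p\in K$, either stops or returns $w\in X$ with*

$$g(b,w)\ge-t,\qquad g(p,w)\ge\kappa.$$

*Then it can be made to stop within $O(n^2\log(2/\kappa))$ calls, with one further evaluation of $F$ per call.*

**Proof** Given $p$ and $w$, put $a=p+\frac\kappa2(w-p)$. Then $g(b,a)\ge-t$, and Lemma 6 gives

$$g(a,y(b))\ge-4t/\varepsilon\ge-\kappa^2/8.$$

On the other hand,

$$g(a,p)=\frac\kappa2\langle F(a),w-p\rangle\le\frac\kappa2\Big(-g(p,w)+\frac\kappa2\Big)\le-\frac{\kappa^2}4.$$

Hence $\langle-F(a),y(b)-p\rangle=g(a,y(b))-g(a,p)\ge\kappa^2/8$, and Lemma 2 applies. □

The third lemma finds a half-space that contains two prescribed points strictly, or one that almost contains $X$. It uses a projection step along $+F$, opposite to the usual direction.

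**Lemma 8** *Given $x_0,c\in X$, with $O(\log(2/\varepsilon))$ evaluations of $F$ one can find either*

- (i) *a point $s\in X$ with $g(s,z)\ge-3\beta$ for all $z\in X$, or*
- (ii) *a point $b\in X$ with $g(b,x_0)\ge\mu$ and $g(b,c)\ge\mu$.*

**Proof** For $\lambda\in[0,1]$ let

$$s_\lambda=(1-\lambda)x_0+\lambda c,\qquad b_\lambda=\Pi_X\big(s_\lambda+\tfrac12F(s_\lambda)\big),\qquad\sigma(\lambda)=\langle F(b_\lambda),x_0-c\rangle.$$

The function $\sigma$ is $\frac32$-Lipschitz, and

$$g(b_\lambda,x_0)=g(b_\lambda,s_\lambda)-\lambda\sigma(\lambda),\qquad g(b_\lambda,c)=g(b_\lambda,s_\lambda)+(1-\lambda)\sigma(\lambda).$$

If $\sigma(0)\ge0$, take $\lambda=0$. Otherwise, if $\sigma(1)\le0$, take $\lambda=1$. In the remaining case, bisection finds $\lambda$ with $|\sigma(\lambda)|\le\mu$ in $O(\log(2/\mu))$ steps. Writing $s=s_\lambda$ and $b=b_\lambda$, we have in all cases

$$\min\{g(b,x_0),g(b,c)\}\ge g(b,s)-\mu. \tag{8}$$

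Let $d=b-s$. The characterization of the projection reads

$$\langle F(s),z-b\rangle\le2\langle d,z-b\rangle,\quad\forall z\in X. \tag{9}$$

It implies $\langle F(s),z-s\rangle\le3\|d\|$ for all $z\in X$. So (i) holds if $\|d\|\le\beta$.

If $\|d\|>\beta$, take $z=s$ in (9) to get $\langle F(s),d\rangle\ge2\|d\|^2$. Then

$$g(b,s)=\langle F(b),d\rangle\ge\|d\|^2>2\mu,$$

and (8) gives (ii). □

**Theorem 9** *Let $X\subseteq\mathbb R^n$ be a nonempty compact convex set of diameter at most $1$, and let $0<\varepsilon\le1$. Assume that*

- (i) *$F:X\to\mathbb R^n$ is $1$-Lipschitz and $\|F\|\le1$;*
- (ii) *the bifunction $r(x)+\langle F(x),y-x\rangle$ has the finite solvability property on $X$ for some $r$ with $0\le r\le10^{-12}\varepsilon^{16}$, for instance $r=0$.*

*Then a deterministic algorithm finds $x\in X$ with $\langle F(x),y-x\rangle\ge-\varepsilon$ for all $y\in X$, using $O(n^4\log^2(2/\varepsilon))$ evaluations of $F$.*

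**Proof** Each of the points $x_0,s,b,p$ below is tested when it is produced, and the algorithm ends as soon as one is acceptable. We may therefore treat them as not acceptable.

Fix any $x_0\in X$. We describe a procedure that, on input $c\in X$, either ends the algorithm or finds $p\in X$ with

$$g(x_0,p)\ge0,\qquad g(p,c)\le-\nu. \tag{10}$$

The procedure begins by applying Lemma 8 to $x_0$ and $c$.

*Case (i) of Lemma 8.* Apply Lemma 7 with $s$ in place of $b$, and with $K=X$, $t=3\beta$ and $\kappa=\varepsilon$. Here $t\ge\delta$ and $32t=\kappa^2\varepsilon$. On input $p$, stop if $p$ is acceptable, and otherwise return any $w\in X$ with $g(p,w)>\varepsilon$. This finds an acceptable point.

*Case (ii) of Lemma 8.* Put $t=2\delta/\varepsilon$ and

$$K=\{z\in X:\ g(x_0,z)\ge0,\ g(b,z)\ge-t\}.$$

Since $g(b,x_0)\ge\mu>\delta$, implication (7) gives $g(x_0,y(b))\ge0$. Since $g(b,b)=0$, Lemma 6 gives $g(b,y(b))\ge-t$. Thus $y(b)\in K$.

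On input $p\in K$, stop if $p$ is acceptable or $g(p,c)\le-\nu$. Otherwise choose $z\in X$ with $g(p,z)>\varepsilon$ and return $w=(1-\frac\mu2)c+\frac\mu2z$. Then

$$g(b,w)\ge\Big(1-\frac\mu2\Big)\mu-\frac\mu2\ge0,\qquad g(p,w)\ge-\nu+\frac{\mu\varepsilon}2=\nu.$$

By (6), Lemma 7 applies with $\kappa=\nu$. It yields a point of $K$ that is acceptable or satisfies (10).

In both cases the procedure uses $O(n^2\log(2/\varepsilon))$ evaluations. If it produces $p$ satisfying (10), then Lemma 6 and (6) give

$$\langle-F(p),y(x_0)-c\rangle=g(p,y(x_0))-g(p,c)\ge-\frac{2\delta}\varepsilon+\nu\ge\frac\nu2.$$

We may therefore apply Lemma 2 to the whole procedure, with the set $X$, the unknown point $y(x_0)$, the margin $\eta=\nu/2$ and the output $-F(p)$. An acceptable point is found within $O(n^2\log(2/\varepsilon))$ calls. □

**Remark 2** Besides evaluating $F$, the algorithm performs $O(n^4\log^2(2/\varepsilon))$ ellipsoid updates, linear maximizations over $X$, and projections onto $X$ intersected with at most two half-spaces. Its total work is thus polynomial in real arithmetic, given these convex subproblems. We do not analyze rounding.

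A Minty solution for $F$ is a point $y\in X$ with $g(a,y)\ge0$ for all $a\in X$. Its existence is the finite intersection property for $r=0$, so it implies assumption (ii). The next example shows that the converse fails, even if one is allowed to replace $F$ by $-F$.

**Example 1** Let $n$ be even and $X=B(0,1)$. Let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere. For unit vectors $u$ put

$$d(u)=\min_j\|u-u_j\|,\qquad h(u)=t\Big(\frac4{5n}-16n\,d(u)\Big),\qquad t=\frac1{256n^2}.$$

Note that $|h|\le1/(8n)$. Define $F(a)=0$ for $\|a\|\le1/2$, and otherwise

$$F(a)=-\big(\|a\|-\tfrac12\big)\big(Ju+h(u)u\big),\qquad u=a/\|a\|.$$

This map is Lipschitz, and rescaling gives the normalization of Theorem 9. For $\|a\|>1/2$,

$$\frac{g(a,y)}{\|a\|-1/2}=\langle Ju,y\rangle-h(u)\big(\|a\|-\langle u,y\rangle\big). \tag{11}$$

By symmetry and $\sum_ju_j=0$, for every $y$ we have

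$$\sum_jg(u_j,y)=-\frac{n+1}2h(u_0)<0,\qquad\sum_jg(-u_j,y)=-\frac{n+1}2h(-u_0)>0.$$

So neither $F$ nor $-F$ has a Minty solution.

To check finite solvability, we need only consider $x\in X$ with $\|x\|>1/2$. Put $e=x/\|x\|$. The simplex has inradius $1/n$, so $\langle Je,u_i\rangle\le-1/n$ for some $i$. We claim that $y=-tJu_i$ satisfies $g(a,y)\ge0$ whenever $g(x,a)>0$.

We may assume $\|a\|>1/2$, and we write $u=a/\|a\|$. Formula (11) at the pair $(x,a)$ gives $\langle Je,a\rangle>-1/(4n)$. Hence $\langle Je,u\rangle>-1/(2n)$, and so $\|u-u_i\|>1/(2n)$.

Since $\|a\|-\langle u,y\rangle\in[\frac14,\frac54]$, the right side of (11) is at least

$$t\Big(-\langle u,u_i\rangle-\frac1n+4n\,d(u)\Big).$$

If $d(u)=\|u-u_j\|$ for some $j\ne i$, this is nonnegative because $\langle u,u_i\rangle\le-1/n+d(u)$. Otherwise $d(u)>1/(2n)$, and it is at least $t(1-1/n)\ge0$. The claim follows, and Theorem 9 applies with $r=0$.

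## 5 Conclusions

For admissible equilibrium problems, the existence criterion based on finite solvability cannot be turned into a query bound polynomial in $n$ and $\log(1/\varepsilon)$, although the finite intersection property gives one. This remains true if the bifunction is affine in its second variable, and also if it vanishes on the diagonal. When both conditions hold and the operator is Lipschitz, finite solvability does give such a bound.

Two questions remain open. For bifunctions of the form (2), a diagonal of size $10^{-12}\varepsilon^{16}$ allows polynomially many queries, while one of size $C\varepsilon^2$ forces exponentially many. We have not determined the critical exponent, nor tried to optimize the exponent $1/80$ in Theorem 5. We also do not know whether Theorem 9 extends to the representative bifunctions of Lipschitz set-valued operators.

## References

Anagnostides I, Farina G, Sandholm T, Zhang BH (2025) A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432

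Anagnostides I, Panageas I, Yan J (2026) On the role of geometry in solving variational inequalities. arXiv:2611.04151

Balaj M, Castellani M, Giuli M (2023) New criteria for existence of solutions for equilibrium problems. Comput Manag Sci 20:2

Cotrina J, Svensson A (2021) The finite intersection property for equilibrium problems. J Global Optim 79:941–957

Fan K (1972) A minimax inequality and applications. In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 103–113

Grötschel M, Lovász L, Schrijver A (1993) Geometric algorithms and combinatorial optimization, 2nd edn. Springer, Berlin

Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. J Complexity 5:379–416

Rubinstein A (2016) Settling the complexity of computing approximate two-player Nash equilibria. In: Proceedings of the 57th IEEE Symposium on Foundations of Computer Science. Full version: arXiv:1606.04550
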